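# The least bias of astrometric estimators that reach the Cramér–Rao bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how nearly unbiased a position estimator can be while reaching the Cramér–Rao bound on a pixel array. On a finite array with an analytic point spread function (PSF), no estimator of finite variance is unbiased. Our main result (Theorem 1) gives the sharp substitute. For a source of unknown flux and signal-to-noise ratio $S$, the least bias decays as $e^{-2S^2}$ when source noise dominates, and as $e^{-S^2/2}$ when the background dominates. These exponents cannot be exceeded for any PSF. On large arrays they are approached arbitrarily closely by estimators whose mean-square error tends to the Cramér–Rao bound. The construction covers the Airy pattern at every pixel size, and the Gaussian PSF (well sampled, in the background-dominated case).

We also study a fixed number of photons on an unbounded array without background. For the Airy pattern, however undersampled, we construct exactly unbiased and asymptotically efficient estimators. For the Gaussian PSF we prove that no unbiased estimator of finite variance exists for any number of photons. Finally, we find all the one-dimensional PSFs for which the bound is attained exactly. The PSF and the background are assumed known, and the pixel response uniform.

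## 1. Motivation

Parallaxes, proper motions and reference frames are obtained by combining many measured positions. Averaging reduces the random errors of these measurements but leaves their bias intact. The standard benchmark for the random error is the Cramér–Rao (CR) bound (Lindegren 1978; Winick 1986; Mendez et al. 2013, 2014), which applies to unbiased estimators. One would therefore like an estimator that is both unbiased and as precise as the bound allows.

Lobos et al. (2015) raised the question of whether such an estimator exists. They showed that no unbiased estimator attains the bound exactly. They also found that least squares (LS) exceeds it by a factor $8/(3\sqrt3)$ for a well-sampled Gaussian PSF at high signal-to-noise ratio (SNR). Espinosa et al. (2018) bounded the bias and variance of the maximum-likelihood (ML) estimator, and found numerically that its bias is small and its variance close to the bound. Fast methods that come near the bound were studied by Vakili & Hogg (2016) and Hechenblaikner (2023). These works leave open whether unbiased estimators exist at all, and how small the bias of an efficient estimator can be.

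Two kinds of bias are familiar. The first is *noise bias*, which for nonlinear fits is generically of order $\mathrm{SNR}^{-2}$ (Box 1971; Refregier et al. 2012). It can be reduced to higher orders (e.g., Koltchinskii & Zhilova 2021). For a ratio of Gaussian means it can be removed, at the price of an infinite variance (Voinov 1985; Tessore 2017). The second is *pixel-phase bias*, which is periodic in the position (Anderson & King 2000). The centroid is free of it when the optical cut-off frequency is below one cycle per pixel (Alexander & Ng 1991).

Our main result (Theorem 1, Section 3.2) identifies the optimal exponential rate of the noise bias, and shows that approaching this rate costs nothing in asymptotic variance. Theorem 2 shows that pixel-phase bias can be removed exactly at any degree of undersampling, again with full asymptotic efficiency. Theorem 3 shows that this is impossible for a Gaussian PSF. To our knowledge these results are new. The closest general theorem, by Portnoy (1977), proves the asymptotic efficiency of minimum-variance unbiased estimators in full exponential families, provided they exist. The astrometric family is curved, and here existence is the difficulty.

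Several of our tools are classical. We represent estimators by entire functions, following Bargmann (1961). Holomorphic functions on subvarieties were applied to exponential families by Linnik (1968). The converse half of Theorem 1 uses the argument behind the uncertainty principle of Hardy (1933). The main work lies in the constructions.

Section 2 sets up the problem. Section 3 presents and interprets Theorem 1. Section 4 treats exact unbiasedness without background, and Section 5 summarizes. The proofs are in the appendices.

## 2. Introduction and preliminaries

### 2.1. Astrometry on a photon integrating device

We work in dimension $d=1$ or $2$, with the pixel size as the unit of length. The PSF is a probability density $\phi$. A source at $\theta\in\mathbb R^d$ sends to pixel $k\in\mathbb Z^d$ the fraction

$$g_k(\theta)=\int_{k+[-1/2,1/2]^d}\phi(x-\theta)\,dx$$

of its flux $F$. We write $g(\theta)=(g_k(\theta))_k$ and assume $g_k(\theta)>0$.

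On a finite array $A\subset\mathbb Z^d$ with known background $B$, the observations $I_k$ are independent and follow one of two models:

$$\text{(P)}\quad I_k\sim \mathrm{Poisson}(Fg_k(\theta)+B),\quad B\ge0;$$
$$\text{(N)}\quad I_k\sim\mathcal N(Fg_k(\theta)+B,\;B),\quad B>0 .$$

Model (P) is that of Lobos et al. (2015), and it is dominated by source noise as $F\to\infty$. Model (N) is the usual description of background-dominated images. With $v_k=\mathrm{Var}\,I_k$, we define the SNR $S$ by

$$S^2=\sum_{k\in A}(Fg_k(\theta))^2/v_k .$$

An estimator $T$ is a function of the data. Its bias is $b(\theta,F)=\mathbb E T-\theta$, and its mean-square error is $\mathrm{MSE}=\mathbb E|T-\theta|^2$.

### 2.2. The Cramér–Rao bound

Let $\sigma^2_{CR}$ be the CR bound for the position when the flux is unknown (Mendez et al. 2014), that is, the trace of the position block of the inverse Fisher matrix. By the Gauss–Markov theorem,

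$$\sigma_{CR}^2=F^{-2}\min\Big\{\sum_{k\in A}v_k|\psi_k|^2:\ \psi\, g(\theta)=0,\ \ \psi\,\nabla g(\theta)=\mathrm{Id}\Big\},\tag{1}$$

where $\psi$ ranges over $d\times|A|$ matrices with columns $\psi_k$.

### 2.3. Two families of point spread functions

We consider the circular Gaussian PSF of width $\sigma$, and the PSFs produced by a finite aperture. Write $\hat\phi(\nu)=\int\phi(x)e^{2\pi i\nu\cdot x}dx$. We call $\phi$ **band-limited** if

- the support of $\hat\phi$ lies in a ball $|\nu|\le W$ and contains its boundary, and
- $\int|x|^a\phi(x)\,dx<\infty$ for some $a>0$.

In both families the $g_k$ extend to entire functions. We call $\phi$ **non-resonant** if $\theta\mapsto(g_k(\theta))_{k\in\mathbb Z^d}$ is injective, with injective differential, on all of $\mathbb C^d$.

**Proposition 1.** *The Gaussian PSF is non-resonant. A band-limited PSF is non-resonant if $\hat\phi$ is differentiable at the nonzero points of $\mathbb Z^d$ and, for every unit vector $e$, the function $t\mapsto\hat\phi(te)$ is not differentiable at $0$.* (See Appendix A.)

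The Airy pattern has $\hat\phi(\nu)=\frac2\pi\big(\arccos t-t\sqrt{1-t^2}\big)$ for $t=|\nu|/W\le1$. This function has a cone at the origin and is continuously differentiable elsewhere, and $\phi$ has moments of every order $a<1$. Hence the Airy pattern, and its line spread function for $d=1$, are band-limited and non-resonant **for every pixel size**.

## 3. Achievability analysis of the Cramér–Rao bound

### 3.1. Non existence of unbiased estimators

**Proposition 2.** *Let $A$ be finite and let the $g_k$ be real-analytic. In either model, even if $F$ is known, no estimator of finite variance is unbiased on an open set of positions.* (See Appendix B.)

For these PSFs the CR inequality therefore concerns an empty class of estimators. Related obstructions appear in Kamath et al. (2023) and Gebhart et al. (2024). It remains to find how much bias is unavoidable.

### 3.2. The least bias of an efficient estimator

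Put

$$\gamma=2\ \text{ in model (P)},\qquad \gamma=\tfrac12\ \text{ in model (N)}.$$

The estimators below do not depend on $F$.

**Theorem 1.**

*(a) Consider any PSF and any finite array. Suppose that at the position $\theta$ the estimator $T$ has finite variance for all large $F$. In model (P), suppose also that $\mathrm{MSE}\le e^{o(F)}$. Then, unless $\theta$ is the single point $\mathbb E_{F=0}T$,*

$$\limsup_{F\to\infty}\ S^{-2}\ln|b(\theta,F)|\ \ge\ -\gamma .\tag{2}$$

*(b) Let $\varepsilon>0$ and let $K\subset\mathbb R^d$ be compact. Let $\phi$ be band-limited and non-resonant, or Gaussian. For a Gaussian in model (N), assume $\sigma\ge\sigma_0(\varepsilon)$, a threshold depending only on $\varepsilon$. Then there is a finite set $A_0$ such that every finite array $A\supset A_0$ admits an estimator $T$ and a constant $C$ with*

$$|b(\theta,F)|\le C e^{-(\gamma-\varepsilon)S^2}\qquad(\theta\in K,\ F>0)\tag{3}$$

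*and*

$$\lim_{F\to\infty}\ \sup_{\theta\in K}\Big|\frac{\mathrm{MSE}}{\sigma^2_{CR}}-1\Big|=0 .\tag{4}$$

(See Appendix C.)

### 3.3. Analysis and interpretation of Theorem 1

**Remark 1 (Source-dominated regime).** With good coverage, $S^2\approx F$ in model (P). The least bias is then $e^{-2F}$ on the exponential scale, which is the square of the probability that no photon arrives from the source.

The factor 2 has a simple origin. If $N$ is Poisson with mean $F$, then $(1-t)^N$ has mean $e^{-tF}$, and it is bounded exactly when $0\le t\le2$. The same factor limits the extrapolation of Good & Toulmin (1956).

**Remark 2 (Background-dominated regime).** In model (N), LS coincides with ML and is asymptotically efficient, but its bias is generically of order $S^{-2}$. Theorem 1 lowers this to $e^{-(1/2-\varepsilon)S^2}$ with the same asymptotic variance.

**Remark 3 (Averaging).** The mean of $M$ independent estimates has mean-square error $|b|^2+\mathrm{Var}\,T/M$. For the estimator in (b), this equals $(1+o(1))\sigma_{CR}^2/M$ for all $M\le e^{(2\gamma-3\varepsilon)S^2}$. Under the hypotheses of (a), no estimator maintains this at $M=e^{(2\gamma+\varepsilon)S^2}$. Thus $e^{2\gamma S^2}$ is, on the exponential scale, the number of separately reduced exposures that can be averaged at the CR precision.

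**Remark 4 (The construction).** We first extend the position from the noiseless normalized images to a holomorphic function on a large complex ball. Normalizing an image requires division by the flux, which cannot be done without bias. We replace each such division by a Laplace integral, truncated just below $\gamma$. The size of the ball keeps the variance under control, and a series of scoring corrections brings it down to $\sigma_{CR}^2$.

## 4. Exact unbiasedness in the idealized high SNR regime

We now isolate the effect of the pixels. Let $B=0$ and $A=\mathbb Z^d$, and condition on the total count $N$, whose law does not depend on $\theta$. The data are then $N$ independent pixel indices $k_1,\dots,k_N$ with law $g(\theta)$. The CR bound is $\mathrm{tr}\,J(\theta)^{-1}/N$, where

$$J=\sum_k\nabla g_k\nabla g_k^{\top}/g_k .$$

### 4.1. Band-limited PSFs

Call a statistic *tame* if $|T|\le C\prod_j(1+|k_j|)^{a/2}$, with $a$ as in Section 2.3. Bounded statistics are tame, and so is the coordinatewise median when $N\ge4/a$ is odd.

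**Theorem 2.** *Let $\phi$ be band-limited. If $\phi$ is non-resonant, then for all large $N$ there are tame estimators $T_N$ such that*

$$\mathbb E_\theta T_N=\theta\quad\text{for every }\theta\in\mathbb R^d,$$

*and $N\,\mathbb E_\theta|T_N-\theta|^2\to\mathrm{tr}\,J(\theta)^{-1}$ uniformly on $\mathbb R^d$. If $\phi$ is resonant, no tame estimator is unbiased on an open set, for any $N$.* (See Appendix D.)

**Remark 5.** Complex positions are essential in this criterion. Let $d=1$ and $\phi(x)=\phi_0(x)(1+\frac12\cos2\pi x)$, where $\phi_0>0$ is band-limited with $W<1$. The model is identifiable and has positive Fisher information at every real position. However, every $g_k'$ vanishes where $\cos2\pi\theta=2$, so $\phi$ is resonant.

### 4.2. The Gaussian PSF

**Theorem 3.** *Let $d=1$ and let $\phi$ be Gaussian, with any $\sigma>0$ and any $N\ge1$. Let $T$ be a function of the pixel counts with finite variance at some position. If $\mathbb E_\theta T$ agrees with a polynomial in $\theta$ on an interval, then $T$ is constant.* (See Appendix E.)

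**Remark 6.** In statistical terms, a normal mean has no unbiased estimator of finite variance from rounded data, whatever the sample size. Moreover, two such functions of the counts with the same bias curve are equal. In particular, LS over a bounded search window is the only one with its bias. The gap found by Lobos et al. (2015) cannot be narrowed without changing that bias.

### 4.3. Exact attainment of the bound

For $s>0$, let $\mu(\eta)$ be the mean of the law on $\mathbb Z$ proportional to $e^{-(k-\eta)^2/2s^2}$. The function $\mu$ is an increasing diffeomorphism of $\mathbb R$. Define

$$g^{(s)}_k(\theta)=\frac{e^{-(k-\eta)^2/2s^2}}{\sum_le^{-(l-\eta)^2/2s^2}},\qquad \eta=\mu^{-1}(\theta).\tag{5}$$

As in Lobos et al. (2015, Appendix A), we say that an unbiased $T$ *attains* the bound if the equality condition of the CR inequality holds identically:

$$\sum_{j=1}^N\partial_\theta\ln g_{k_j}(\theta)=NJ(\theta)(T-\theta).\tag{6}$$

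**Proposition 3.** *Let $d=1$. For each $s>0$, the fractions (5) come from a smooth positive PSF $\phi_s$. For this PSF the centroid $N^{-1}\sum_jk_j$ is unbiased and attains the CR bound, for every $N$. Up to translation, the $\phi_s$ are the only continuous PSFs for which the bound is attained, for any $N$.* (See Appendix F.)

## 5. Summary and Final Remarks

Exact unbiasedness is impossible on a finite array with an analytic PSF. The optimal exponent of the bias is $2S^2$ when source noise dominates and $S^2/2$ when the background dominates, and both can be approached at the CR precision. Undersampling alone is no obstacle: for the Airy pattern, its effect on the bias can be cancelled exactly. The Gaussian approximation to the PSF does not share this property.

Theorems 1(b) and 2 are existence results, and we have not estimated their constants or the cost of computing the estimators. Inequality (2) concerns one estimator used at all large fluxes, so it does not constrain an estimator on a bounded range of flux. We have not decided whether the exponent $1/2$ can be approached in model (N) for a Gaussian of fixed width.

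## Appendix A. Proof of Proposition 1

All sums here run over $\mathbb Z^d$. Note that $g_k(\theta+m)=g_{k-m}(\theta)$ for $m\in\mathbb Z^d$. For complex $\theta$ put

$$p_\theta(\nu)=\sum_kg_k(\theta)e^{2\pi i\nu\cdot k},\qquad Q(\theta)=\sum_kg_k(\theta)^2 .$$

Let $\hat g(\nu)=\hat\phi(\nu)\prod_j\frac{\sin\pi\nu_j}{\pi\nu_j}$. We first collect the growth estimates used later.

**Lemma 1.** *Let $\phi$ be Gaussian or band-limited.*

*(i) The sum $\sum_k\sup|g_k|$ is finite, where the supremum is over any compact subset of $\mathbb C^d$, and $\sum_kg_k\equiv1$. If $\phi$ is band-limited, then*
$$\sum_k(1+|k|)^a\sup_{|\mathrm{Re}\,\theta|\le X,\ |\mathrm{Im}\,\theta|\le Y}|g_k(\theta)|\le C_Xe^{CY}.$$

*(ii) $\|g(\theta)\|_1\to\infty$ uniformly as $|\mathrm{Im}\,\theta|\to\infty$.*

*(iii) For each $R$ there is $Y>0$ such that $\|g(\theta)\|_2^2>R|Q(\theta)|$ whenever $|\mathrm{Im}\,\theta|=Y$. In the Gaussian case we require $\sigma\ge\sigma_0(R)$.*

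*Proof.* Let $\phi$ be band-limited. Then $g_0=g_0*h$, where $\hat h\in C_c^\infty$ equals 1 on the ball $|\nu|\le W$. Since $|h(x+iy)|\le C_ne^{C|y|}(1+|x|)^{-n}$ for all $n$, (i) follows. Poisson summation gives the finite sum

$$p_\theta(\nu)=\sum_m\hat g(\nu+m)e^{2\pi i(\nu+m)\cdot\theta}.\tag{7}$$

Take $\eta>0$ so small that the caps $\{|\xi|\le W,\ \xi\cdot e>W-3\eta\}$, with $|e|=1$, have diameter less than 1. The supports of $\hat g$ and $\hat\phi$ coincide. We can therefore choose finitely many closed balls $U_l$ on which $\hat g\ne0$, such that for every $e$ one of them lies within distance $2\eta$ of $We$.

Write $\mathrm{Im}\,\theta=-|\mathrm{Im}\,\theta|\,e$ and let $\nu$ belong to that ball. The points $\nu+m$ with $m\neq0$ lie outside the cap, so the term $m=0$ dominates (7). Hence, for large $|\mathrm{Im}\,\theta|$,

$$|p_\theta|\ge c\,e^{2\pi(W-2\eta)|\mathrm{Im}\,\theta|}\quad\text{on at least one }U_l.\tag{8}$$

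This proves (ii). By Poisson summation, $Q$ is a trigonometric polynomial with frequencies $|m|<2W$. So $|Q|\le Ce^{4\pi W'|\mathrm{Im}\,\theta|}$ for some $W'<W$. Choosing $W-2\eta>W'$, Parseval's identity and (8) give (iii).

For the Gaussian, (i) is clear. For $d=1$ let $G(x)=\int_x^\infty\phi$. Then $\|g(\theta)\|_1\ge|G(x-\theta)|$, where $x$ is the pixel edge nearest to $\mathrm{Re}\,\theta$, and this tends to infinity with $|\mathrm{Im}\,\theta|$. The case $d=2$ is a product, so (ii) holds. Finally, fix $y$ and let $|\mathrm{Im}\,\theta|=\sigma y$. As $\sigma\to\infty$, Riemann sums give, uniformly,

$$\sigma^d\|g\|_2^2\to(4\pi)^{-d/2}e^{y^2},\qquad\sigma^dQ\to(4\pi)^{-d/2}.$$

Taking $e^{y^2}>2R$ proves (iii). ∎

We now prove the proposition. Let $\phi$ be band-limited, and suppose that $g(\theta)=g(\theta')$ with $\theta\ne\theta'$. Choose a real unit vector $e$ with $e\cdot(\theta-\theta')\ne0$. In the identity $(p_\theta(te)-p_{\theta'}(te))/t=0$, consider the terms of (7).

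- Each term with $m\ne0$ extends differentiably to $t=0$, because its sine factor vanishes there.
- The term $m=0$ is $\hat\phi(te)$ times a smooth function that is nonzero at $t=0$.

So $\hat\phi(te)$ is differentiable at $0$, a contradiction. The same argument applied to $\xi\cdot\nabla_\theta p_\theta(te)/t$ excludes $\xi\cdot\nabla g(\theta)=0$ for $\xi\ne0$.

For the Gaussian, summing over the other index reduces the claim to $d=1$. If $g'(\theta)=0$, then $\phi(x-\theta)$ is the same at all edges $x$, hence zero, which is impossible. If $g(\theta)=g(\theta')$, then along the edges $x\to+\infty$,

$$1=\frac{G(x-\theta)}{G(x-\theta')}=C\,e^{x(\theta-\theta')/\sigma^2}\Big(1+\frac{\theta-\theta'}{x}+O(x^{-2})\Big).$$

The geometric sequence $Ce^{x(\theta-\theta')/\sigma^2}$ tends to 1, so it is identically 1. The term in $1/x$ then gives $\theta=\theta'$. ∎

## Appendix B. Proof of Proposition 2

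Let $f_z$ be the likelihood when the source signal is $z\in(0,\infty)^A$, so that our models have $z=Fg(\theta)$. It extends to an entire function of $z$. Let $\omega$ have density $\pi^{-|A|}e^{-|\omega|^2}$ on $\mathbb C^A$, and put $\zeta_k=\sqrt{v_k}\,\omega_k$. The following is the Bargmann isometry and its Poisson analogue.

**Lemma 2.** *The map $T\mapsto H$, where $H(z')=\int Tf_{z'}$, is a bijection from $L^2(f_z)$ onto the entire functions with $\mathbb E|H(z+\zeta)|^2<\infty$. Moreover,*

$$\mathbb E_z|T|^2=\mathbb E|H(z+\zeta)|^2,\qquad |H(z')|^2\le\mathbb E_z|T|^2\,\exp\sum_k\frac{|z_k'-z_k|^2}{v_k}.\tag{9}$$

*The statistic $T$ that corresponds to $H$ does not depend on $z$.*

*Proof.* Let $e_\alpha$ be the orthonormal basis of Charlier polynomials in (P), or of Hermite polynomials in (N). Their generating function is

$$f_{z'}/f_z=\sum_\alpha e_\alpha\,(z'-z)^\alpha/\sqrt{\alpha!\,v^\alpha}.$$

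The monomials $\zeta^\alpha/\sqrt{\alpha!\,v^\alpha}$ form an orthonormal basis of the target space. This gives the isometry, and Cauchy–Schwarz gives the inequality. The last statement is the completeness of the full Poisson or normal family. ∎

If $T$ has finite variance, its mean $H(Fg(\theta))$ is real-analytic and bounded on $\mathbb R^d$. If it were equal to $\theta$ on an open set, it would be equal to $\theta$ everywhere, which is impossible. ∎

## Appendix C. Proof of Theorem 1

Put $r=1$ in model (P) and $r=2$ in model (N). In (N) we rescale so that $v_k=1$.

### Part (a)

Let $s=\sum_Ag_k(\theta)^r$, so that $S^2\le sF^r$ and $S^2\sim sF^r$. Choose a coordinate $f(t)$ of $b(\theta,t)$ with $f(0)\ne0$. By Lemma 2, $f$ is entire, and

$$|f(t)|\le\mathrm{MSE}(\theta,F)^{1/2}\exp\big(\tfrac12sF^r|t/F-1|^2\big).$$

In (P), taking $F=|t|$ gives $\ln|f(t)|\le s(|t|-\mathrm{Re}\,t)+o(|t|)$. In (N), fixing $F$ gives $\ln|f(t)|\le s|t|^2/2+O(|t|)$.

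Thus $f$ has finite type with respect to the order $r$. Its indicator $h(\alpha)=\limsup_{x\to\infty}x^{-r}\ln|f(xe^{i\alpha})|$ satisfies $h(\pi/r)\le\gamma s$ in both models. For a nonzero entire function of finite type, $h(0)+h(\pi/r)\ge0$ (Levin 1996, Lecture 8). Hence $h(0)\ge-\gamma s$, which is (2). ∎

### Part (b)

Choose $0<\tau<\tau'<\gamma$ and $0<\delta\le1/8$ such that $\tau(1-2\delta)(1-\delta)>\gamma-\varepsilon$ and $c_0<1$, where

$$c_0=\frac{\tau'(1+3\delta)^2}{2(1-2\delta)}\ \text{ in (P)},\qquad c_0=2\tau'(1+10\delta)\ \text{ in (N)}.$$

Put $R=2/\delta$. These choices depend only on $\varepsilon$.

**Step 1: a norm and a normalization.** We construct a Hermitian norm on $\mathbb C^A$, a form $q$ of degree $r$, and a domain $D=\{|\mathrm{Re}\,\theta|<X,\ |\mathrm{Im}\,\theta|<Y\}\supset K$ such that

$$\|g\|^r\le2q(g)\ \text{ on }K,\qquad \|g\|^r>R\,|q(g)|\ \text{ on }\partial D.\tag{10}$$

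At first we let the sums run over $\mathbb Z^d$.

In (P), take $q(z)=\sum z_k$ and $\|z\|^2=\sum|z_k|^2/\rho_k$, where $\rho_k=\max_Kg_k$ is summable. Then $q(g)\equiv1$, and $\|g\|\le1$ on $K$. For any set $U$ of pixels,

$$\sum_U|g_k|\le\|g\|\Big(\sum_U\rho_k\Big)^{1/2}.$$

With $U=\mathbb Z^d$, Lemma 1(ii) gives $Y$ such that $\|g\|>2R$ when $|\mathrm{Im}\,\theta|=Y$. Next, by Lemma 1(i) and periodicity, a ball $U$ of fixed radius about $\mathrm{Re}\,\theta$ has $\sum_U|g_k|\ge1/2$ whenever $|\mathrm{Im}\,\theta|\le Y$. As $|\mathrm{Re}\,\theta|\to\infty$ we have $\sum_U\rho_k\to0$, so $\|g\|\to\infty$. This gives $X$.

In (N), take the Euclidean norm and $q(z)=\sum\chi(k/L)z_k^2$. Here $\chi$ is continuous, $0\le\chi\le1$, $\chi=1$ on $|x|\le1$, and $\chi=0$ on $|x|\ge2$. Choose $Y$ by Lemma 1(iii) with constant $2R$. On the strip $|\mathrm{Im}\,\theta|\le Y$ the norm $\|g\|$ is bounded below, and

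$$q(g(\theta))-\chi(\mathrm{Re}\,\theta/L)\,Q(\theta)\to0\quad\text{uniformly as }L\to\infty .$$

So (10) holds with $X=2L$ for large $L$. We may also assume $q(g)\ge(1-\delta)Q$ on $K$.

By compactness, (10) persists when the sums are restricted to any sufficiently large finite $A$. In (P) we then have $q(g)\ge1/2$ on $K$.

Furthermore, the truncated vector $g/\sum_Ag_k$ converges to the full $g$ in $C^1(\bar D;\ell^1)$. Injective immersions of a compact convex set form an open set in $C^1$. By non-resonance, $(\theta,c)\mapsto c\,g(\theta)\in\mathbb C^A$ is therefore an injective immersion of $\bar D\times\mathbb C^*$ for large $A$. Fix such an $A$. From now on constants may depend on it.

**Step 2: holomorphic extension of the position.** Let $\Omega=\{w\in\mathbb C^A:\|w\|^r<R\}$ and

$$\Gamma=\{c\,g(\theta):\ \theta\in D,\ q(c\,g(\theta))=1\}\cap\Omega .$$

Suppose that points $c_ng(\theta_n)$ of $\Gamma$ converge in $\Omega$. A subsequence of $(\theta_n,c_n)$ converges to some $(\theta,c)\in\bar D\times\mathbb C^*$ with $\|g(\theta)\|^r<R|q(g(\theta))|$. By (10), $\theta\in D$. Thus $\Gamma$ is the image of a proper injective immersion. It is a closed complex submanifold of $\Omega$, and $\theta$ and $c$ are holomorphic on it.

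By Cartan's theorem, a holomorphic function on a closed complex submanifold of a ball extends to the ball (Hörmander 1990, Section 7.4). We obtain holomorphic $\Psi_0$ and $\ell$ on $\Omega$ with

$$\Psi_0(c\,g(\theta))=\theta,\qquad \ell(c\,g(\theta))=1/c\qquad\text{on }\Gamma .$$

If $r=2$, then $\Gamma=-\Gamma$, and we take $\Psi_0$ even and $\ell$ odd. By (10), $\Gamma$ contains the normalized image of every $\theta\in K$.

**Step 3: scoring corrections.** Let $\psi^*(\theta)$ be the minimizer in (1) with $v_k$ replaced by $g_k$ in (P), and by 1 in (N). It is continuous on $K$. In (P) we have $v_k/(Fg_k)\to1$. So in both models, uniformly on $K$,

$$\sigma_{CR}^2\sim F^{-2}\sum_kv_k|\psi_k^*|^2\asymp F^{-r}.\tag{11}$$

Choose matrix polynomials $P_j$ with $P_0=0$ and $\sup_K|P_j-\psi^*|\le2^{-j}$ for $j\ge1$. Define

$$\Psi_j(w)=(P_j-P_{j-1})(\Psi_0(w))\,\big[\ell(w)w-g(\Psi_0(w))\big],\qquad j\ge1.$$

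These functions vanish on $\Gamma$, and they are even if $r=2$.

For $j\ge0$, let $M_j$ bound $|\Psi_j|$ on $\{\delta\|w\|^r\le1\}$. Expand $\Psi_j=\sum_na_{j,n}$, with $a_{j,n}$ homogeneous of degree $rn$. Cauchy's estimate gives

$$|a_{j,n}(z)|\le M_j(\delta\|z\|^r)^n .\tag{12}$$

On the set $\delta\|z\|^r<|q(z)|$ define

$$\Theta_j(z)=\Psi_j\big(z/q(z)^{1/r}\big)=\sum_na_{j,n}(z)\,q(z)^{-n}.$$

At $z=Fg(\theta)$, with $\theta\in K$, we have $\Theta_0=\theta$ and $\Theta_j=0$ for $j\ge1$. By homogeneity, the Jacobian of $\Theta_j$ there has the form $\psi^{(j)}(\theta)/F$. The chain rule gives, for $j\ge1$,

$$\psi^{(j)}=(P_j-P_{j-1})\,\big(\mathrm{Id}+g\,\beta-\nabla g\,\psi^{(0)}\big),$$

where $\beta(\theta)$ is a continuous row vector. Since $\psi^*g=0$ and $\psi^*\nabla g=\mathrm{Id}$,

$$\sum_{j\ge0}\psi^{(j)}=\psi^*,\qquad\sum_{j\ge0}\sup_K|\psi^{(j)}|<\infty .\tag{13}$$

**Step 4: the estimator and its bias.** Define the entire functions

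$$H_j(z)=a_{j,0}+\int_0^\tau e^{-tq(z)}\sum_{n\ge1}a_{j,n}(z)\frac{t^{n-1}}{(n-1)!}\,dt .$$

Put $\Lambda(z)=\delta\|z\|^r-\mathrm{Re}\,q(z)$ and $\Lambda_+=\max(\Lambda,0)$. By (12), the integrand is at most $M_j\delta\|z\|^re^{t\Lambda(z)}$ in norm. Where $\Lambda<0$, integrating to infinity gives $\Theta_j$. Therefore

$$|H_j-\Theta_j|\le M_j\,\delta\|z\|^r\,e^{\tau\Lambda}/|\Lambda|\qquad\text{where }\Lambda<0.\tag{14}$$

Choose $0<\varepsilon_j\le\tau'-\tau$ with $\sum_jM_j\varepsilon_j^{1/4}<\infty$, and set

$$H=H_0+\sum_{j\ge1}\kappa_jH_j,\qquad\kappa_j=1-e^{-\varepsilon_jq}.$$

Since $|\kappa_j|\le\varepsilon_j|q|e^{\varepsilon_j\Lambda_+}$, the function $H$ is entire, and

$$|H(z)|\le C(1+\|z\|^r)^2e^{\tau'\Lambda_+(z)}.\tag{15}$$

In (P), $H$ has exponential type. In (N), $2\tau'\Lambda_+(z)\le2\tau'(1+\delta)\|z\|^2$ with $2\tau'(1+\delta)<1$. In both cases Lemma 2 provides a statistic with mean function $H$ and finite variance at all parameters. Let $T$ be its real part.

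Now let $z=Fg(\theta)$ with $\theta\in K$, and put $u=q(z)$. Then $u\asymp F^r$, $u\ge(1-\delta)S^2$ and $\|z\|^r\le2u$. By (14),

$$|b(\theta,F)|\le\Big(M_0+u\sum_{j\ge1}\varepsilon_jM_j\Big)e^{-\tau(1-2\delta)u},$$

which proves (3).

**Step 5: the variance.** We claim that, for large $F$ and all $\omega$,

$$2\tau'\Lambda_+(z+\zeta)\le c_0|\omega|^2.\tag{16}$$

In (P), for large $F$ we have $|q(\zeta)|\le(u+|A|B)^{1/2}|\omega|\le(1+\delta)\sqrt u\,|\omega|$ and $\|\zeta\|\le2\sqrt u\,|\omega|$. Hence

$$\Lambda(z+\zeta)\le(1+3\delta)\sqrt u\,|\omega|-(1-2\delta)u\le\frac{(1+3\delta)^2}{4(1-2\delta)}|\omega|^2 .$$

In (N), write $\zeta=\omega=x+iy$. Then $\mathrm{Re}\,q(z+\omega)\ge q(z+x)-|y|^2$. Also $\|z\|^2\le2q(z)\le4q(z+x)+4|x|^2$, so $\|z+\omega\|^2\le8q(z+x)+10|\omega|^2$. As $\delta\le1/8$, we get $\Lambda\le(1+10\delta)|\omega|^2$. This proves (16).

Since $c_0<1$, (15) and (16) show that for any fixed $\eta>0$ the event $|\omega|>\eta\sqrt u$ contributes $O(e^{-cu})$ to $\mathbb E|H(z+\zeta)-\theta-\psi^*\zeta/F|^2$.

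It remains to treat small $\omega$. We have $\|\zeta\|/F\le C|\omega|/\sqrt u$. By homogeneity we can choose $\eta$ so that $\Lambda(z+\zeta)\le-u/2$ and $|q(z+\zeta)|\le2u$ whenever $|\omega|\le2\eta\sqrt u$. On this ball $|\Theta_j(z+\zeta)|\le M_j$. For $|\omega|\le\eta\sqrt u$, Cauchy's estimate and (14) give

$$H_j(z+\zeta)=\Theta_j(z)+\psi^{(j)}\zeta/F+O\big(M_j(1+|\omega|^2)/u\big),$$

with a constant independent of $j$. On the same set,

$$|\kappa_j|\le\min(2,2\varepsilon_ju)\le2(\varepsilon_ju)^{1/4},\qquad|1-\kappa_j|\le e^{-\varepsilon_ju/2}.$$

Summing over $j$ and using (13),

$$\Big|H(z+\zeta)-\theta-\frac{\psi^*\zeta}{F}\Big|\le C\,\frac{1+|\omega|^2}{u^{3/4}}+C\,\frac{|\omega|}{\sqrt u}\sum_{j\ge1}e^{-\varepsilon_ju/2}\sup_K|\psi^{(j)}| .$$

The last sum tends to zero by dominated convergence. By the isometry (9), uniformly on $K$,

$$\mathbb E\big|T-\theta-\psi^*(I-\mathbb EI)/F\big|^2=o(1/u).$$

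Together with (11), this proves (4). ∎

## Appendix D. Proof of Theorem 2

A tame statistic defines a continuous polynomial $T[p]=\sum T(k_1,\dots,k_n)\prod_jp_{k_j}$ on the space $\ell^1$ with weight $(1+|k|)^{a/2}$. By Lemma 1(i), its mean $T[g(\theta)]$ is entire and its variance is locally bounded. If it is unbiased on an open set, then $T[g(\theta)]=\theta$ on $\mathbb C^d$. Thus $g$ is an injective immersion, which proves the last assertion. From now on let $\phi$ be non-resonant.

**Step 1: every trigonometric polynomial is a mean.** Let $\mathcal V$ be the set of bounded complex functions of finitely many photons that are invariant under a common integer shift. We multiply its elements by evaluating them on disjoint sets of photons, so that their means multiply.

By Lemma 1(i), these means are periodic entire functions of exponential type. They therefore form a subalgebra $\mathcal A$ of the Laurent polynomials in $y_j=e^{2\pi i\theta_j}$. Writing $\hat p(\nu)=\sum_kp_ke^{2\pi i\nu\cdot k}$, the polynomials $V[p]$ with $V\in\mathcal V$ include

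$$\hat p(\nu_1)\cdots\hat p(\nu_n)\qquad\text{whenever }\nu_1+\dots+\nu_n\in\mathbb Z^d.\tag{17}$$

Such products are the classical translation invariants (Adler & Konheim 1962). We check three properties of $\mathcal A$ on $(\mathbb C^*)^d$.

*Properness.* Choose rational $\nu_l\in U_l$ and an integer $n\ge1$ with all $n\nu_l\in\mathbb Z^d$. The functions $p_\theta(\nu_l)^n$ belong to $\mathcal A$. By (8), their maximum modulus tends to infinity with $|\mathrm{Im}\,\theta|$.

*Separation of points.* Suppose that (17) takes the same values at $g(\theta)$ and $g(\theta')$. Since $p_\theta(0)=1$, the cases $n=2,3$ show that $p_{\theta'}/p_\theta$ is a continuous local homomorphism near $0$. It therefore equals $e^{2\pi i\nu\cdot m}$ there, for some $m\in\mathbb C^d$.

The invariants $\hat p(\nu)\hat p(-\nu/n)^n$, with $n$ large, extend the identity $p_{\theta'}(\nu)=e^{2\pi i\nu\cdot m}p_\theta(\nu)$ to all $\nu$. Taking $\nu\in\mathbb Z^d$ gives $m\in\mathbb Z^d$. So $g(\theta')=g(\theta+m)$, and $\theta'=\theta+m$ by non-resonance.

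*Separation of tangent vectors.* We prove a stronger statement:

> (∗) If $h\in\ell^1$, $\sum h_k=0$, and every $V[\,\cdot\,]$ with $V\in\mathcal V$ has zero derivative at $g(\theta)$ in the direction $h$, then $h=0$.

Indeed, the invariants $\hat p(\nu)^n$ with small rational $\nu$ give $\hat h=0$ near $0$. The invariants $\hat p(\nu)\hat p(-\nu/n)^n$ then give $\hat h\equiv0$. By non-resonance, (∗) implies that $\mathcal A$ separates tangent vectors.

By Hilbert's basis theorem, finitely many elements of $\mathcal A$ already have all three properties. They define a proper, hence finite, regular map from $(\mathbb C^*)^d$ to an affine space. A finite injective map with injective differential is an isomorphism onto its closed image (Harris 1992, Theorem 14.9). Hence $\mathcal A$ contains every Laurent polynomial.

Fix $Z_j^\pm\in\mathcal V$ with means $y_j^{\pm1}$. For a Laurent polynomial $P$, let $P(Z)\in\mathcal V$ be the corresponding statistic with mean $P$.

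**Step 2: an unbiased estimator.** The coordinatewise median of an odd number $n\ge4/a$ of photons is tame and commutes with integer shifts. By Lemma 1(i), its bias is a vector $P$ of trigonometric polynomials. Subtracting $P(Z)$ gives a tame, shift-equivariant, exactly unbiased statistic $T$.

**Step 3: efficiency at one position.** We first check that $J$ is finite and continuous. Let $M_k$ be the maximum of $g_k+|\nabla^2g_k|$ on a fixed real neighborhood of radius 1 of the unit cube. Taylor's formula with step $\sqrt{g_k/M_k}$, together with $g_k\ge0$, gives $|\nabla g_k|^2/g_k\le\frac94M_k$ on the cube. The $M_k$ are summable by Lemma 1(i) and Cauchy's estimate. So $J$ is continuous and periodic, and it is invertible by non-resonance.

For a tame statistic $V$, define its influence function

$$V_\theta'(k)=\sum_j\big(\mathbb E_\theta[V\mid k_j=k]-\mathbb E_\theta V\big).$$

It belongs to the space $L_0^2$ of centered square-integrable functions under $g(\theta)$. It represents the derivative of $V[\,\cdot\,]$ in directions of total mass zero, so it obeys the product rule.

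Let $\mathcal V_0\subset\mathcal V$ consist of the statistics whose mean vanishes identically. Let $E_\theta$ be the closure of $\{V'_\theta:V\in\mathcal V_0\}$.

If $V\in\mathcal V$ has mean $P$, then $V-P(Z)\in\mathcal V_0$. Also $Z_j^+Z_j^--1\in\mathcal V_0$. Consequently, $V_\theta'$ lies in the sum of $E_\theta$ and the span of the $d$ functions $(Z_j^+)'_\theta$. By (∗), the functions $V'_\theta$ with $V\in\mathcal V$ are dense in $L^2_0$. So $E_\theta$ has codimension at most $d$. It is orthogonal to the $d$ independent scores $\partial_{\theta_j}\ln g_k$, and is therefore exactly their orthogonal complement.

Differentiating $\mathbb E_\theta T=\theta$ shows that the projection of $T_\theta'$ on the scores is $J^{-1}\nabla\ln g_k$. This projection has squared norm $\mathrm{tr}\,J^{-1}$. Hence for each $\theta$ and $\varepsilon>0$ there is $V\in\mathcal V_0^d$ with

$$\|(T+V)'_\theta\|^2<\mathrm{tr}\,J(\theta)^{-1}+\varepsilon .\tag{18}$$

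**Step 4: efficiency at all positions.** Both sides of (18) are continuous and periodic in $\theta$. We can thus cover the torus by finitely many open sets on which (18) holds with $V=V_l$. Take a partition of unity subordinate to this cover, and approximate it uniformly by trigonometric polynomials $P_l$.

The statistic $T+\sum_lP_l(Z)V_l$ is exactly unbiased. Its influence function is $T'_\theta+\sum_lP_l(\theta)(V_l)'_\theta$. By convexity, if the approximation is close enough, its squared norm is at most $\mathrm{tr}\,J^{-1}+2\varepsilon$ for every $\theta$.

Take the real part, and average it over all ordered choices of its arguments among the $N$ photons. The resulting U-statistic is tame and unbiased. By the variance formula of Hoeffding (1948), $N$ times its variance equals the squared norm of the influence function plus $O(1/N)$, uniformly in $\theta$. This squared norm is at least $\mathrm{tr}\,J^{-1}$, by the projection argument above. Letting $\varepsilon\to0$ slowly with $N$ completes the proof. ∎

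## Appendix E. Proof of Theorem 3

Rescale and translate so that $\sigma=1$ and $T$ has finite variance at $\theta=0$. The pixel edges form an arithmetic progression $\mathcal E$.

For a function $c$ on $\mathcal E^N$, put $\tilde c(v)=\sum_xc(x)e^{ix\cdot v}$. Let $\Sigma_N(t)=\{v\in[0,\infty)^N:\sum v_j=t\}$, with measure $dv_2\cdots dv_N$, and define

$$L_c(t)=\int_{\Sigma_N(t)}\tilde c(v)\,e^{|v|^2/2}\,dv .$$

We use the following fact several times. If an absolutely convergent sum $\sum_xa_xe^{ixt}$ with distinct real frequencies tends to zero as $t\to\infty$, then every $a_x$ is zero. This follows by averaging against $e^{-ixt}$.

**Lemma 3.** *Let $c$ be symmetric, with $|c(x)|\le Ce^{-|x|^2/5}$. If $L_c(t)=0$ for all $t>0$, then $c=0$.*

*Proof.* For $N=1$ this is the fact just stated. Let $N\ge2$, and put $c_x=c(x,\cdot)$ for $x\in\mathcal E$. Rescaling the simplex shows that

$$G_x(s)=e^{-ixs+s^2/2}L_{c_x}(s)$$

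extends to an entire function, bounded by $Ce^{-x^2/6}$ on $|s|\le2$.

Let $t>2$. On the part of $\Sigma_N(t)$ where all $v_j\le t-1$, we have $|v|^2\le t^2-t$. The rest consists of $N$ disjoint corners, which contribute equally by symmetry. In the first corner write $v=(t-s,v')$ with $v'\in\Sigma_{N-1}(s)$. We obtain

$$0=\frac{e^{-t^2/2}L_c(t)}N=\sum_{x\in\mathcal E}e^{ixt}\int_0^1e^{-ts}G_x(s)\,ds+O(e^{-t/3}).$$

Suppose that some $G_x$ is nonzero, and let $n$ be the least order of vanishing at $0$ among all the $G_x$. Multiplying by $t^{n+1}$ gives

$$\sum_xG_x^{(n)}(0)e^{ixt}=O(1/t).$$

So every $G_x^{(n)}(0)$ vanishes, a contradiction. Hence every $L_{c_x}$ vanishes, and $c=0$ by induction. ∎

Regard $T$ as a symmetric step function of the photon positions $x\in\mathbb R^N$. Finite variance gives $|T(x)|\le Ce^{|x|^2/4+C|x|}$. The mean $m(\theta)$ is therefore entire, and by hypothesis it is a polynomial. It follows that

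$$\mathcal F(y)=\int T(x)\prod_j\phi(x_j)e^{iyx_j}\,dx=e^{-Ny^2/2}m(iy)$$

decays faster than every power of $y$.

Let $He_l$ be the Hermite polynomials, so that $\phi^{(l)}=(-1)^lHe_l\,\phi$. On a pixel $[\alpha,\beta]$, integration by parts gives, for every $n$,

$$\int_\alpha^\beta\phi\,e^{iyx}dx=\Big[\phi\,e^{iyx}\sum_{l<n}\frac{He_l(x)}{(iy)^{l+1}}\Big]_\alpha^\beta+\frac1{(iy)^n}\int_\alpha^\beta He_n\,\phi\,e^{iyx}dx .$$

Let $\partial T(x)$ be the mixed difference of $T$ over the $2^N$ cells that meet at $x\in\mathcal E^N$. Put $c(x)=(-1)^N\partial T(x)\prod_j\phi(x_j)$, which is symmetric and $O(e^{-|x|^2/5})$. Multiplying the one-dimensional expansions and summing over the cells, with absolute convergence, gives the asymptotic series

$$\mathcal F(y)\sim\sum_{n\ge0}\frac{A_n(y)}{(iy)^{N+n}},\qquad A_n(y)=\sum_xc(x)\,e^{iy\sum_jx_j}\sum_{l_1+\dots+l_N=n}\ \prod_jHe_{l_j}(x_j).$$

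By induction on $n$, each $A_n$ tends to zero and hence vanishes identically.

Now use the generating function $e^{ixv+v^2/2}=\sum_lHe_l(x)(iv)^l/l!$ and Dirichlet's integral. They give

$$L_c(t)=\sum_ni^nA_n(0)\frac{t^{n+N-1}}{(n+N-1)!}=0 .$$

The interchange is justified by $\sum_l|He_l(x)||v|^l/l!\le e^{|xv|+v^2/2}$. By Lemma 3, $\partial T=0$.

Let $E_j$ average over the $j$-th photon under $\theta=0$. Then $\prod_j(\mathrm{Id}-E_j)T$ is an average of alternating sums of $T$ over the corners of boxes. Each such sum is, up to sign, a finite sum of values of $\partial T$. So the product vanishes.

Expanding it writes $T$ as a sum of square-integrable functions of at most $N-1$ photons. Thus $T$ is the symmetrization of a symmetric square-integrable statistic of $N-1$ photons, which has the same mean. By induction on $N$, $T$ is constant. ∎

## Appendix F. Proof of Proposition 3

Since $\mu(\eta+1)=\mu(\eta)+1$, we have $g_k^{(s)}(\theta)=g_0^{(s)}(\theta-k)$. The law (5) has mean $\theta$. If $V(\theta)$ is its variance, then $\mu'=V/s^2$, and

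$$\partial_\theta\ln g_k^{(s)}(\theta)=(k-\theta)/V(\theta).\tag{19}$$

So $J=1/V$, and the centroid is unbiased and satisfies (6).

Define $\Phi(\frac12-\theta)=\sum_{k\le0}g_k^{(s)}(\theta)$. By (19), the derivative of this sum is $\mathrm{Cov}(\mathbf 1_{k\le0},k)/V<0$. Hence $\Phi$ increases smoothly from 0 to 1. Also $g_k^{(s)}(\theta)=\Phi(k+\frac12-\theta)-\Phi(k-\frac12-\theta)$, so $\phi_s=\Phi'$ is the required PSF.

Conversely, suppose that an unbiased $T$ satisfies (6). Taking all $k_j=k$ gives

$$\partial_\theta\ln g_k=J(\theta)(t_k-\theta),\qquad t_k=T(k,\dots,k).$$

The function $J$ is periodic and not identically zero. The identity $g_{k+1}(\theta+1)=g_k(\theta)$ therefore forces $t_k=k+t_0$. By (6), $T$ is the centroid plus $t_0$.

Put $\xi=\ln(g_1/g_0)$. Then $\xi'=J$, and $\ln(g_k/g_0)=k\xi+c_k$ for some constants $c_k$. The same shift identity gives

$$c_{k+1}-2c_k+c_{k-1}=-\int_0^1J(\theta)\,d\theta=:-1/s^2 .$$

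Hence $g_k(\theta)$ is proportional to $e^{-(k-\eta)^2/2s^2}$ for some $\eta=\eta(\theta)$. Unbiasedness gives $\mu(\eta)=\theta-t_0$, so $g_k(\theta)=g_k^{(s)}(\theta-t_0)$. The sum $\sum_{k\le0}g_k$ determines $\phi$, which is therefore a translate of $\phi_s$. ∎
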